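# THE MEMORY REQUIRED FOR VARIABILITY SENSITIVE CONTROL OF COUNTABLE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

We study the expected time-average variability criterion of Baykal-Gürsoy and Ross for Markov Decision Processes (MDPs) with countably many states, finitely many actions and bounded rewards. The variability function is $x-\ell(x-y)$, with $\ell$ continuous and not affine. Policies may use a clock and may randomize, and we count their memory states at epoch $n$. Suppose that the translates of $\ell$ and the affine functions span a space of finite dimension $d+1$. Then order $(\log\log n)^d$ states suffice for $\epsilon$-optimality, and for small $\epsilon$ this many are necessary in some communicating MDP. The variance has $d=2$. For every other $\ell$, if the reward interval is long enough, the worst-case exponent is finite but diverges as $\epsilon\to0$. If such an $\ell$ is piecewise polynomial, with its first jump in the $p$th derivative, the exponent has exact order $\epsilon^{-1/(p+1)}$.

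## 1. Introduction.

Consider an MDP with a given initial state. Let $R_n$ be the reward at epoch $n$, and let $\bar R_n$ be the average of the first $n$ rewards. Baykal-Gürsoy and Ross [3] introduced the *expected time-average variability*

$$\nu(\mathbf u)=E_{\mathbf u}\left[\liminf_{n\to\infty}\frac1n\sum_{i=1}^n h(R_i,\bar R_n)\right],$$

where $h$ is continuous. For finite state and action spaces they proved that an $\epsilon$-optimal stationary policy always exists. They also studied a criterion $\kappa(\mathbf u)$ that compares rewards with the expected average, and showed that one stationary policy serves both criteria if the MDP is communicating. Their third open problem asks whether the theory carries over to infinite spaces.

Stationary policies are known to be inadequate for countable state spaces, even for the ordinary average reward (see the discussion in [9]). The question is therefore what must replace them. For $\kappa$, Markov policies are enough by the theorem of Derman and Strauch [6], because $\kappa$ depends only on the marginal laws of the rewards. The criterion $\nu$ depends on the whole sample path.

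The closest earlier work is that of Mayr and Munday [9], who maximize the probability that $\liminf\bar R_n\ge0$ in a countable MDP. They show that a clock and an exact counter of the total reward suffice for $\epsilon$-optimality, whereas a clock and a finite memory do not. Their objective has no variability term. Brázdil *et al.* [5] bound the memory needed for tradeoffs between mean and sample path variance, but only in finite MDPs.

In this paper we determine how fast the memory must grow when

$$h(x,y)=x-\ell(x-y). \tag{1}$$

The variance penalty has this form, as do the higher moment and shortfall penalties proposed in §3 of [3]. An affine $\ell$ only adds a constant to the average reward, so we assume throughout that $\ell:\mathbb R\to\mathbb R$ is continuous and not affine. Define its *rank* $d\in\{2,3,\dots,\infty\}$ by

$$d+1=\dim\mathscr W,\qquad \mathscr W=\operatorname{span}\{1,\ x,\ \ell(x-y):y\in\mathbb R\},$$

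where $\mathscr W$ is a space of functions of $x\in\mathbb R$.

Let $I$ be a nondegenerate compact interval. The *memory exponent* $e_I(\epsilon)$ is the infimum of the $e\ge0$ with the following property: every countable MDP with finitely many actions and rewards in $I$ has an $\epsilon$-optimal policy that uses a clock and $O((\log\log n)^e)$ memory states at epoch $n$. Our results give the following values for every $I$, every $\lambda>0$ and all sufficiently small $\epsilon$.

| Penalty | $\ell(t)$ | $e_I(\epsilon)$ |
|---|---|---|
| variance | $\lambda t^2$ | $2$ |
| central moments | polynomial of degree $K\ge2$ | $K$ |
| absolute deviation | $\lambda\lvert t\rvert$ | $\Theta(\epsilon^{-1/2})$ |
| semivariance | $\lambda\min(t,0)^2$ | $\Theta(\epsilon^{-1/3})$ |
| absolute moments | $\sum_{k=1}^K\lambda_k\lvert t\rvert^k$, with $p$ the least odd index such that $\lambda_p\ne0$ | $\Theta(\epsilon^{-1/(p+1)})$ |

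In §3 we prove the upper bounds. The policies sample the rewards and summarize the sample. Sampling was used to save memory in stochastic games by Hansen *et al.* [8], and its robustness against adaptive inputs is studied in [4]. One of our summaries adapts the q-digest for quantiles [10], [7].

In §4 we construct the MDPs for the lower bounds. As in [9], they consist of a sequence of tests with calibrated risks. The combinatorial step is a variant of Wang's lower bounds for approximate counting [11], which build on [1].

In §5 we show that the level sets of the criterion have enough independent normal directions to force the exponent $d$. In §6 we find the order of $e_I(\epsilon)$ for piecewise polynomial penalties. Open problems are listed in §7.

## 2. Preliminaries.

All MDPs have a countable state space, a finite action space, a fixed initial state, and rewards $R_n=r(X_n,A_n)$ in $I$. Here $X_n$ and $A_n$ are the state and action at epoch $n$. An MDP is *communicating* if its state process is irreducible under every stationary policy that gives all actions positive probability. Let $\nu=\sup_{\mathbf u}\nu(\mathbf u)$, taken over all randomized history dependent policies. A policy is *$\epsilon$-optimal* if $\nu(\mathbf u)>\nu-\epsilon$.

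For a distribution $\mu$ on $I$ with mean $\bar\mu$, put

$$g(\mu)=\int h(x,\bar\mu)\,\mu(dx).$$

If $\mu_n$ is the empirical distribution of $R_1,\dots,R_n$, then $\nu(\mathbf u)=E_{\mathbf u}[\liminf g(\mu_n)]$. The function $g$ is weakly continuous on a compact set, so it is uniformly continuous in the Kantorovich distance.

Let $M(\cdot)$ be a nondecreasing sequence of positive integers. A policy has *memory $M$* if it maintains a variable $Y_n\in\{1,\dots,M(n)\}$, with $Y_1=1$, such that:

- $A_n$ is drawn from a law that depends only on $(n,X_n,Y_n)$;
- $Y_{n+1}$ is drawn from a law that depends only on $(n,X_n,Y_n,A_n,X_{n+1})$.

It is *deterministic* if these laws are point masses. Markov policies have $M\equiv1$.

LEMMA 1. *Every policy with memory $M$ is a mixture of deterministic policies with memory $M$. In particular, one of these has at least as large a value of $\nu(\cdot)$.*

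PROOF. Generate the draws at epoch $n$ from two uniform random variables, independent across epochs and independent of the randomness in the law of motion. Fixing all of these variables gives a deterministic policy with memory $M$, since its rules may depend on $n$. Now apply Fubini's theorem. □

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. Every finite-dimensional translation invariant space of continuous functions on $\mathbb R$ consists of exponential polynomials [2]. Thus $d<\infty$ exactly when $\ell$ is an exponential polynomial.

For $B>0$ and an integer $e\ge2$, consider the following condition, with derivatives taken in the sense of Schwartz:

$$1,\ x,\ \ell,\ \ell',\ \dots,\ \ell^{(e-2)}\quad\text{are linearly independent on }(-B,B). \tag{2}$$

LEMMA 2. *If $d<\infty$, then (2) holds for all $e\le d$ and all $B>0$. If $d=\infty$, there is a $B_0$ such that (2) holds for all $e$ and all $B\ge B_0$.*

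PROOF. Suppose that $P(\partial)\ell$ is affine on $(-B,B)$, where $P$ is a nonzero polynomial. Then $\partial^2P(\partial)\ell=0$ on that interval, so $\ell$ is analytic there. If $\ell$ is analytic on all of $\mathbb R$, the relation extends to $\mathbb R$. In that case $\mathscr W$ lies in the space $\{f:P(\partial)f\text{ is affine}\}$, which has dimension $\deg P+2$. Hence $\deg P\ge d-1$.

If $d<\infty$, then $\ell$ is analytic, and the first claim follows. If $d=\infty$ and relations existed for arbitrarily large $B$, then $\ell$ would again be analytic, and we would have $\deg P\ge d-1=\infty$. □

## 3. Policies with little memory.

Fix $x_0\in I$. Give $\mathbb R\times C(I)$ the maximum norm, and put

$$\Phi(x)=\big(x-x_0,\ h(x,\cdot)-h(x_0,\cdot)\big).$$

For $z=(z^1,z^2)$ in this space, let $y$ be the point of $I$ nearest to $x_0+z^1$, and set $\Gamma(z)=z^2(y)+h(x_0,y)$. If $\omega$ is the modulus of continuity of $h$ on $I^2$, then

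$$\Big\|z-\int\Phi\,d\mu\Big\|\le\delta\quad\text{implies}\quad|\Gamma(z)-g(\mu)|\le\delta+\omega(\delta). \tag{3}$$

The *sum* of a word $x_1\cdots x_t$ over $I$ is $\sum_i\Phi(x_i)$. A *$(\delta,e)$-summary* consists, for each large integer $L$, of a deterministic automaton with $O(L^e)$ states that reads elements of $I$. We require that any two words of length at most $2L$ that lead to the same state have sums within $\delta L$ of each other. Only the states reached by such words need be counted, since all other transitions can be assigned arbitrarily.

PROPOSITION 1. *Suppose that a $(\delta,e)$-summary exists, where $0<\delta\le1$. Then there is an $M(n)=O((\log\log n)^e)$ such that every MDP with rewards in $I$ has a deterministic policy $\mathbf u$ with memory $M$ and*

$$\nu(\mathbf u)\ge\nu-C\delta-2\omega(C\delta).$$

*The constant $C$ depends only on $h$ and $I$.*

PROOF. Below, $C$ denotes constants of this kind. We first build registers that estimate $g(\mu_n)$.

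Let $n_0=0$ and $n_k=n_{k-1}+\lceil\delta n_{k-1}\rceil+1$. Block $k$ consists of the $T_k=n_k-n_{k-1}$ epochs in $(n_{k-1},n_k]$. Note that $T_k/n_k\to\delta/(1+\delta)$. Partition $I$ into $N$ intervals on each of which $\Phi$ varies by at most $\delta$. Put $\eta=\delta/N$ and $L_k=\lceil8\eta^{-2}\log(k+1)\rceil$.

In each sufficiently late block $k$, start a fresh automaton with parameter $L_k$. After each action, feed it the reward with probability $L_k/T_k$, using an independent coin. For each automaton state fix a word of length at most $2L_k$ that leads to it. Let $z_k$ be $1/L_k$ times the sum of the word fixed for the final state, or $0$ if there is no such word.

Every $z_k$ lies in the compact convex set $2\,\overline{\operatorname{conv}}\,\Phi(I)$. Fix a finite $\delta^2$-net of this set. Starting from any net point, let $Z_k$ be a net point nearest to

$$(n_{k-1}Z_{k-1}+T_kz_k)/n_k .$$

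The estimate during block $k$ is $G_n=\Gamma(Z_{k-1})$.

We claim that under every policy, including policies that observe the registers,

$$\limsup_n|G_n-g(\mu_n)|\le\delta':=C\delta+\omega(C\delta)\quad\text{almost surely.} \tag{4}$$

Fix one of the $N$ intervals. Let $\chi_n$ indicate that $R_n$ lies in it and is fed to the automaton. Let $\bar\chi_n\le L_k/T_k$ be the conditional mean of $\chi_n$ just before the coin is tossed. For $|s|\le1$, the conditional mean of $\exp(s(\chi_n-\bar\chi_n))$ is at most $\exp(s^2\bar\chi_n)$. Taking $s=\pm\eta/2$ gives

$$P\Big(\Big|\sum_{n\in\text{block }k}(\chi_n-\bar\chi_n)\Big|>\eta L_k\Big)\le2\exp(-\eta^2L_k/4)\le\frac2{(k+1)^2}.$$

By the Borel–Cantelli lemma, almost surely no such deviation occurs in late blocks, for any of the $N$ intervals. In those blocks the word fed has length at most $2L_k$, and $z_k$ is within $C\delta$ of the block average of $\Phi(R_n)$. Hence $\Delta_k=\|Z_k-\int\Phi\,d\mu_{n_k}\|$ eventually satisfies

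$$\Delta_k\le(1-T_k/n_k)\Delta_{k-1}+(T_k/n_k)C\delta+\delta^2 ,$$

so $\limsup\Delta_k\le(C+2)\delta$. Within a late block, $\int\Phi\,d\mu_n$ moves by at most $C\delta$. Now (3) gives (4).

Choose $\mathbf u_0$ with $\nu(\mathbf u_0)\ge\nu-\delta$, and run the registers alongside it. By (4) and monotone convergence there is an $n^*$ such that

$$E_{\mathbf u_0}\Big[\inf_{n\ge n^*}G_n\Big]\ge\nu-2\delta-\delta'.$$

Add a register that holds $H_n=\min_{n^*\le i\le n}G_i$ for $n\ge n^*$. Let $Y_n$ consist of the automaton state, the current net point and $H_n$. The last two range over fixed finite sets, and $L_k=O(\log\log n)$ in block $k$. So $Y_n$ takes $O((\log\log n)^e)$ values, uniformly over MDPs.

We finish with the argument of Derman and Strauch [6]. Let $\mathbf u$ choose action $a$ with probability $P_{\mathbf u_0}(A_n=a\mid X_n,Y_n)$. The law of $(X_{n+1},Y_{n+1})$ given the past depends only on $(n,X_n,Y_n,A_n)$. By induction, $(X_n,Y_n,A_n)$ has the same law under $\mathbf u$ as under $\mathbf u_0$. Therefore

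$$E_{\mathbf u}[\liminf G_n]\ge\lim_nE_{\mathbf u}[H_n]=\lim_nE_{\mathbf u_0}[H_n]\ge\nu-2\delta-\delta'.$$

Applying (4) to $\mathbf u$ gives $\nu(\mathbf u)\ge\nu-2\delta-2\delta'$. Lemma 1 makes the policy deterministic. □

Call $\ell$ *piecewise polynomial of order $p$* if it has finitely many polynomial pieces, is not a polynomial, and $p\ge1$ is the least order of a derivative that jumps at some knot.

THEOREM 1. *For every $I$ and $\epsilon>0$ there is a finite $e$ such that every MDP with rewards in $I$ has a deterministic $\epsilon$-optimal policy with memory $O((\log\log n)^e)$. If $d<\infty$, one can take $e=d$. If $\ell$ is piecewise polynomial of order $p$, one can take $e=O(\epsilon^{-1/(p+1)})$ as $\epsilon\to0$.*

PROOF. By Proposition 1 it suffices to construct summaries. In general, partition $I$ into finitely many intervals on which $\Phi$ varies by at most $\delta/2$, and count the letters in each.

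Suppose that $d<\infty$. As functions of $x$, the coordinates of $\Phi$ are members of $\mathscr W$ that vanish at $x_0$. Hence $\Phi(I)$ spans a space of dimension at most $d$. Round each $\Phi(x)$ to a lattice in that space, with error at most $\delta/4$, and store the sum of the rounded vectors. This is a $(\delta,d)$-summary.

Now let $\ell$ be piecewise polynomial of order $p$, with pieces of degree at most $K$. Note that $K\ge p$. Fix an integer $m$, and let $L\ge m$. Partition $I$ into $m$ equal cells of depth $0$, and obtain the cells of depth $i+1$ by halving those of depth $i$. A cell is *full* once it has received $\lceil L/m\rceil$ letters. Assign each incoming letter $x$ to the shallowest cell that contains it and is not full. For each nonempty cell, store its number of letters and the sums of $x,x^2,\dots,x^K$ over them. Each term is first rounded to a multiple of $m^{-(p+1)}$.

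A word of length at most $2L$ fills at most $2m$ cells. A nonempty cell either has depth $0$ or has a full parent. So there are at most $5m$ nonempty cells, all of depth at most $2m$. For fixed $m$, the number of states is $O(L^{5m(K+1)})$.

Take two words that lead to the same state, and fix $y\in I$. On a cell whose interior contains no knot of $x\mapsto\ell(x-y)$, this function is a polynomial of degree at most $K$. At each depth, the number of other cells is at most the number of knots. On such a cell of depth $i$, the function is within $C(2^{-i}/m)^p$ of a Taylor polynomial of degree $p-1$, because $\ell^{(p-1)}$ is locally Lipschitz. The coefficients of all these polynomials are bounded uniformly in $y$, $m$ and the cell.

In every cell, the two words have equal counts and equal rounded power sums. Their sums therefore differ in norm by at most

$$CLm^{-(p+1)}+C\lceil L/m\rceil\sum_{i\ge0}(2^{-i}/m)^p\le C'Lm^{-(p+1)},$$

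where $C$ and $C'$ depend only on $\ell$ and $I$. Since $\omega(\delta)=O(\delta)$, it suffices to take $m$ of order $\epsilon^{-1/(p+1)}$. □

## 4. A family of communicating MDPs.

The MDPs of this section repeatedly display a random word and then test the decision maker on its letter frequencies.

### 4.1. *Two quizzes.*

A quiz of type $k$ begins with a word of $L_k$ independent letters from a finite alphabet. The numbers $L_k$ and $T_k$ of this section are unrelated to those of §3. If $\theta$ is the smallest probability of a letter, we put

$$k_0=1/\theta,\qquad L_k=\lfloor\log k/\log(1/\theta)\rfloor\quad(k\ge k_0).$$

Thus every word has probability at least $1/k$. Let $w$ be the vector of relative frequencies of the letters in the word.

The decision maker then takes an action, which produces an *outcome* $j$ with a *score* $s_j(w)$. The quiz is *won* if $s_j(w)\ge\beta$ and *lost* if $s_j(w)\le\beta/2$. We use two quizzes, each with an integer *order* $e\ge1$.

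*The letter quiz.* The letters and the actions are $0,1,\dots,e$, and $\beta=1/(e+1)$. Letter $0$ has probability $\theta=(\beta/8)^{e+1}$. Each other letter has probability $(1-\theta)/e\ge\beta$. An action $j\ge1$ produces the outcome $j$, with $s_j(w)=w_j$. Action $0$ produces the outcome $-$, with score $0$, with probability

$$\pi_k=(2/\beta)^{L_k}/k<1.$$

Otherwise it produces the outcome $+$, with score $1$.

*The bit quiz.* Let $m=4(e+1)$ and $\beta=1/2$. The letters are uniform on $\{0,1\}^m$. After the word, a *question* $i$ is drawn uniformly from $\{1,\dots,m\}$ and displayed. An action $a\in\{0,1\}$ produces the outcome $(i,a)$. Its score is the fraction of letters whose $i$th bit equals $a$.

A *layered automaton of width $W$* reads words of length $L$. It has state sets $Q_0,\dots,Q_L$ of size at most $W$, with $|Q_0|=1$. Its state in $Q_t$ is a function of its state in $Q_{t-1}$ and the $t$th letter. The proof of the next lemma labels each state by the smallest counts that reach it. This idea comes from [1] and [11].

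LEMMA 3. *Consider a layered automaton of width $W$.*

(i) *Let the alphabet be $\{0,\dots,e\}$, and suppose that $WL\le(\zeta L)^{e+1}$, where $\zeta>0$. Then there is a $q\in Q_L$ such that, for every letter $j$, some word leading to $q$ has $w_j\le\zeta$.*

(ii) *Let the alphabet be $\{0,1\}^m$ with $m=4(e+1)$, and suppose that $2^mWL\le(L/4)^{e+1}$. Then there are $q\in Q_L$ and $i$ such that, for each $a\in\{0,1\}$, some word leading to $q$ has $s_{(i,a)}(w)\le1/4$.*

PROOF. Discard the unreachable states.

(i) Let $a_j(q)$ be the least number of occurrences of $j$ in a word leading to $q$. The cube $\{0,\dots,\lfloor\zeta L\rfloor\}^{e+1}$ has more than $WL$ points. It therefore contains a point $z$ that differs from the vector $a(q)$ for every nonfinal $q$.

We construct states $q_t\in Q_t$ with $a(q_t)\le z$. Initially $a(q_0)=0$. If $a(q_t)\le z$ and $t<L$, then $a_j(q_t)<z_j$ for some $j$. Reading $j$ leads to a state $q_{t+1}$ with $a(q_{t+1})\le z$. Take $q=q_L$.

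(ii) Let $a_i(q)$ be the least number of ones in bit $i$ in a word leading to $q$. A uniform point of $\{0,\dots,\lfloor L/4\rfloor\}^m$ agrees with a given vector in $e+1$ or more coordinates with probability less than $2^m(L/4)^{-(e+1)}$. So some point $z$ agrees with each nonfinal $a(q)$ in fewer than $m/4$ coordinates.

From a state $q_t$ with $a(q_t)\le z$, read the letter that has ones exactly where $a_i(q_t)<z_i$. This preserves the inequality $a(q_{t+1})\le z$. Each letter read has fewer than $m/4$ zeros. Hence the resulting word has fewer than $L/4$ zeros in some bit $i$. Since $a_i(q_L)\le L/4$, some word leading to $q_L$ has at most $L/4$ ones in that bit. □

### 4.2. *Turning scores into rewards.*

A *realization* of a quiz in $I$, with *levels* $c_0<c_1$, assigns a distribution $\rho_b$ on $I$ to each letter $b$ and a distribution $\alpha_j$ on $I$ to each outcome $j$. Writing $\rho_w=\sum_bw_b\rho_b$, we require that for all probability vectors $w,w'$ and all $t\in[0,1]$,

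$$g\Big((1-t)\frac{\rho_w+\alpha_j}2+t\rho_{w'}\Big)\ge c_1\qquad\text{if }s_j(w)\ge\beta, \tag{5}$$

$$g\Big(\frac{\rho_w+\alpha_j}2\Big)\le c_0\qquad\text{if }s_j(w)\le\beta/2. \tag{6}$$

Taking $t=1$ shows that $g(\rho_{w'})\ge c_1$ for every $w'$.

For each of these finitely many distributions, fix a sequence in $I$ whose empirical distributions converge to it. To *play* the distribution for $T$ epochs is to pay the first $T$ terms of this sequence as rewards.

Fix a letter $b_0$, and let $T_k=L_k2^{k^2}$. A *round of type $k$* has five parts.

1. One opening epoch.
2. The *word phase*. The $L_k$ letters are drawn in turn, and for each letter $b$, $\rho_b$ is played for $2^{k^2}$ epochs.
3. One *decision epoch*. The question, if any, is displayed, and the action produces the outcome $j$.
4. The *answer phase*, in which $\alpha_j$ is played for $T_k$ epochs.
5. The *rest phase*, in which $\rho_{b_0}$ is played for $kT_k$ epochs.

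Parts 1 and 3 pay a fixed reward in $I$. The state records only the type, the position in the round, and the current letter, question or outcome. Actions have an effect only at decision epochs. The first round has type $k_0$. A round of type $k$ is followed by one of type $k+1$ or $\max(k-1,k_0)$, with equal probabilities.

This MDP is communicating, and each state has finitely many successors. Under every policy it returns to its initial state infinitely often, almost surely. Call the first round of type $k$ *trial $k$*, and let $S_k$ be its opening epoch.

LEMMA 4. *Under every policy the following hold almost surely. First, $S_k=o(T_k)$. If all but finitely many trials are won, then $\liminf g(\mu_n)\ge c_1$. If infinitely many trials are lost, then $\liminf g(\mu_n)\le c_0$.*

PROOF. The types form a reflected simple random walk, so the expected number of rounds before trial $k$ is $O(k^2)$. By Markov's inequality and the Borel–Cantelli lemma, this number is eventually at most $k^4$. Since $T_k/T_{k-1}\ge2^{2k-1}$, rounds of type less than $k$ occupy $o(T_k)$ epochs before $S_{k+1}$. In particular, $S_k=o(T_k)$.

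Let $S_k\le n<S_{k+1}$. The number of plays and single epochs up to $n$ is $O(k^4L_k)$, which is $o(n)$ because $n\ge T_{k-1}$. Up to $o(1)$ in the Kantorovich distance, $\mu_n$ is therefore the time average of the distributions played. There are three cases. In each, the error is uniform in $n$ as $k\to\infty$.

(a) *Trial $k$ is complete by epoch $n$.* If $i\ge1$ rounds of type $k$ are complete, then $n\ge ikT_k$. At most $(i+1)(2T_k+2)+o(T_k)$ epochs lie outside rest phases of type $k$. Hence $\mu_n=\rho_{b_0}+o(1)$.

(b) *The answer phase of trial $k$ has not begun.* By (a), $\mu_{S_k-1}=\rho_{b_0}+o(1)$. Hence $\mu_n=\rho_{w'}+o(1)$ for some $w'$.

(c) *Trial $k$ is in its answer or rest phase*, with frequencies $w$ and outcome $j$. For some $0\le s\le T_k$ and $s'\ge0$,

$$\mu_n=\frac{T_k\rho_w+s\alpha_j+s'\rho_{b_0}}{T_k+s+s'}+o(1).$$

This mixture has the form in (5), with $1-t=2s/(T_k+s+s')$. At the end of the answer phase it equals $(\rho_w+\alpha_j)/2$.

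The remaining claims follow from (5), (6) and the uniform continuity of $g$. □

PROPOSITION 2. *Suppose that a quiz of order $e$ has a realization in $I$ with levels $c_0<c_1$. Then the MDP above has $\nu\ge c_1$. Moreover, there is a $\gamma>0$ such that every policy whose memory satisfies*

$$M(n)\le\gamma(\log\log n)^e\quad\text{for infinitely many }n \tag{7}$$

*has $\liminf g(\mu_n)\le c_0$ almost surely. Consequently $e_I(\epsilon)\ge e$ for $\epsilon\le c_1-c_0$.*

PROOF. A policy that remembers the word always wins the bit quiz, by naming a majority value. In the letter quiz, let it name a letter $j\ge1$ with $w_j\ge\beta$ if there is one, and take action $0$ otherwise. The latter case requires $w_0\ge\beta$, which has probability at most

$$2^{L_k}\theta^{\beta L_k}=(\beta/4)^{L_k}.$$

So the probability of not winning trial $k$ is at most $\pi_k(\beta/4)^{L_k}=2^{-L_k}/k$. This is summable, and Lemma 4 gives $\nu\ge c_1$.

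For the second claim, Lemma 1 lets us assume that the policy is deterministic. Condition on the history through epoch $S_k$, and suppose that $S_k\le T_k$. The decision epoch of trial $k$ then comes no later than epoch $3T_k$.

Consider the pair formed by the $t$th letter and the memory state at the last epoch of that letter. These pairs are the states of a layered automaton, whose width is at most $M(3T_k)$ times the size of the alphabet. Its final state and the question determine the action.

For the letter quiz, fix $\zeta\in(0,\beta/2]$ with $\theta^\zeta\ge1/2$. There is an $\eta>0$, depending only on the quiz, such that Lemma 3 applies whenever

$$M(3T_k)\le\eta L_k^e. \tag{8}$$

Assume (8), and let $q$ be the state given by that lemma.

In the bit quiz, the question $i$ of the lemma is asked with probability $1/m$. Whichever action follows $q$ and $i$, it loses on some word leading to $q$. So the trial is lost with probability at least $1/(mk)$.

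In the letter quiz, an action $j\ge1$ at $q$ loses on some word, and that word has probability at least $1/k$. Suppose instead that the action at $q$ is $0$. Some word leading to $q$ has $w_0\le\zeta$, and its probability is at least $\theta^{\zeta L_k}\beta^{L_k}\ge(\beta/2)^{L_k}$. So the trial is lost with probability at least $\pi_k(\beta/2)^{L_k}=1/k$.

Now take a large $n$ that satisfies (7), and let $k^*$ be the largest $k$ with $3T_k\le n$. Then $\log\log n\le3\log k^*$. Since $M$ is nondecreasing, a sufficiently small $\gamma$ ensures that (8) holds for all $k\in[k^*/2,k^*]$. Hence $\sum1/k$ diverges over the $k$ that satisfy (8).

Since $S_k\le T_k$ eventually, the conditional probabilities of losing the trials have an infinite sum almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many trials are lost. Lemma 4 completes the proof. □

EXAMPLE 1. Let $h(x,y)=x-(x-y)^2$. We realize the letter quiz of order $2$, for which $\beta=1/3$. Each distribution is played by repeating the pattern shown. Write $Q(\mu)=\int(x-x^2)\,d\mu$, so that $g(\mu)=Q(\mu)+\bar\mu^2$.

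| | $\rho_0=\alpha_+$ | $\rho_1$ | $\rho_2$ | $\alpha_1$ | $\alpha_2$ | $\alpha_-$ |
|---|---|---|---|---|---|---|
| pattern | $-2,2$ | $0,0,3$ | $-1$ | $0,0,6$ | $-4,0$ | $-4,4$ |
| mean | $0$ | $1$ | $-1$ | $2$ | $-2$ | $0$ |
| $Q$ | $-4$ | $-2$ | $-2$ | $-10$ | $-10$ | $-16$ |

For $j=1,2$,

$$g\Big(\frac{\rho_w+\alpha_j}2\Big)=-6+2w_j+\frac{(w_1-w_2)^2}4,$$

which is at most $-50/9$ if $w_j\le1/6$. For the outcome $-$, the corresponding value is at most $-35/4$. This gives (6) with $c_0=-50/9$.

The affine function $Q(\mu)+2\bar\mu-1$ is a lower bound for $g$. It is at least $-5$ at every $\rho_{w'}$, and it equals $-6+2w_1$ at $(\rho_w+\alpha_1)/2$. This gives (5), with $c_1=-16/3$, for the outcomes $1$ and $+$. For the outcome $2$, use $Q(\mu)-2\bar\mu-1$.

We obtain a communicating MDP with three actions and integer rewards in $[-4,6]$. In it, every policy with memory $o((\log\log n)^2)$ falls short of $\nu$ by at least $2/9$. □

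## 5. The exact exponent.

Adding a constant to all rewards adds the same constant to $g$, so we may take $I=[-B,B]$. Assume that $\ell$ is not affine on $(-B,B)$. We identify distributions with their densities and put

$$\Lambda_\rho(y)=\int\ell(x-y)\rho(x)\,dx,\qquad\text{so that}\qquad g(\rho)=\bar\rho-\Lambda_\rho(\bar\rho).$$

If $\rho$ is smooth with compact support, then $\Lambda_\rho$ is smooth, although $\ell$ need only be continuous.

Let $\sigma^*$ be a smooth even probability density that is positive exactly on $(-B,B)$, and put $c=g(\sigma^*)$. Let $\mathscr D$ be the space of smooth functions that have compact support in $(-B,B)$ and integral zero. For every finite-dimensional subspace $V\subset\mathscr D$, the formula above defines a smooth function $g$ on $\sigma^*+V$. At a point $\sigma$ with mean $y$, its differential is

$$Dg(\sigma)v=\big(1-\Lambda_\sigma'(y)\big)\bar v-\Lambda_v(y),\qquad\bar v=\int xv(x)\,dx,\quad v\in\mathscr D. \tag{9}$$

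Choose $v^0,v^1\in\mathscr D$ with $\bar v^0=0$, $\Lambda_{v^0}(0)=-1$ and $\bar v^1=1$. Choose $\delta_0>0$ such that $\sigma^*\pm\delta_0v^0$ are positive on $(-B,B)$. Put $\rho^*=\sigma^*+\delta_0v^0$, which has mean zero.

LEMMA 5. *Let $V\subset\mathscr D$ be a finite-dimensional subspace containing $v^0$ and $v^1$. There is a neighborhood $U$ of $\sigma^*$ in $\sigma^*+V$ with the following properties.*

(i) *For $\sigma\in U$, both $\sigma$ and $2\sigma-\rho^*$ are probability densities on $I$, and*

$$\frac{d}{dt}\,g\big((1-t)\sigma+t\rho^*\big)\ge\delta_0/2,\qquad0\le t\le1.$$

(ii) *For each $y$ near $0$ there is a $\sigma^y\in U$ with mean $y$ and $g(\sigma^y)=c$.*

PROOF. We have $g(\sigma^*+sv^0)=c+s$. So for $\sigma=\sigma^*$ the derivative in (i) equals $\delta_0$. Also, $\sigma^*$ and $2\sigma^*-\rho^*$ are bounded away from zero on a compact set that supports all members of $V$. Part (i) follows by continuity.

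For (ii), the equation $g(\sigma^*+yv^1+sv^0)=c$ is linear in $s$. The coefficient of $s$ is $-\Lambda_{v^0}(y)$, which tends to $1$ as $y\to0$. Hence it has a solution $s(y)$ that tends to $0$. □

LEMMA 6. *Suppose that either $e=d<\infty$, or $d=\infty$, $B\ge B_0$ and $e\ge3$. For a suitable $V$, there are $\sigma_1,\dots,\sigma_e\in U$ with $g(\sigma_j)=c$ whose differentials $Dg(\sigma_j)$ are linearly independent on $\mathscr D$.*

PROOF. Let $\mathscr N\subset\mathscr D$ be the common kernel of the differentials at all $\sigma\in U$ with $g(\sigma)=c$. It suffices to show that $\mathscr N$ has codimension at least $e$. We first show that $\bar v=0$ for $v\in\mathscr N$.

Suppose that $e\ge3$. By Lemma 2 there is a $v^2\in\mathscr D$ with $\bar v^2=0$, $\Lambda_{v^2}(0)=0$ and $\Lambda'_{v^2}(0)=1$. Include it in $V$. For small $s$, the point $\sigma^*+sv^2$ lies in $U$, has mean zero, and has value $c$. By (9),

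$$Dg(\sigma^*+sv^2)v-Dg(\sigma^*)v=-s\bar v .$$

Thus $\bar v=0$ on $\mathscr N$.

Suppose that $e=d=2$. Then $\ell$ is smooth, and $\mathscr W=\operatorname{span}\{1,x,\ell\}$ is closed under differentiation. Write $\ell'=a_2\ell+a_1x+a_0$. Since $\Lambda_{\sigma^y}(y)=y-c$, we get

$$1-\Lambda'_{\sigma^y}(y)=1+a_2(y-c)+a_0.$$

If some $v\in\mathscr N$ had $\bar v=1$, then (9) would give $\Lambda_v(y)=1+a_2(y-c)+a_0$ for $y$ near $0$. The differential equation for $\ell$ also gives $\Lambda_v'=-a_2\Lambda_v-a_1$. Together these yield

$$a_2=-a_2\big(1+a_2(y-c)+a_0\big)-a_1$$

for all $y$ near $0$. This forces $a_2=a_1=0$, so $\ell$ is affine, which is a contradiction.

In both cases, applying (9) at $\sigma^y$ now shows that $\Lambda_v$ vanishes near $0$ for every $v\in\mathscr N$. Hence the $e$ functionals

$$\bar v,\quad\Lambda_v(0),\quad\Lambda_v'(0),\quad\dots,\quad\Lambda_v^{(e-2)}(0)$$

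vanish on $\mathscr N$. By (2), they are linearly independent on $\mathscr D$. □

THEOREM 2. *Let $h$ have the form (1), with $\ell$ continuous and not affine.*

(i) *Suppose that $d<\infty$. For every $I$ there are $\epsilon_0,\gamma>0$ and a communicating MDP with rewards in $I$ such that $\nu(\mathbf u)\le\nu-\epsilon_0$ for every policy with $M(n)\le\gamma(\log\log n)^d$ infinitely often. Hence $e_I(\epsilon)=d$ for $0<\epsilon\le\epsilon_0$.*

(ii) *Suppose that $d=\infty$ and that $I$ has length at least $2B_0$. Then such an MDP, $\epsilon_0$ and $\gamma$ exist with any integer $e\ge3$ in place of $d$. Hence $e_I(\epsilon)$ is finite for every $\epsilon>0$ and tends to infinity as $\epsilon\to0$.*

PROOF. Put $e=d$ in case (i). By Lemma 2, $\ell$ is not affine on $(-B,B)$. In view of Theorem 1 and Proposition 2, it suffices to realize the letter quiz of order $e$.

Take $\sigma_1,\dots,\sigma_e$ from Lemma 6. Choose $f_1,\dots,f_e\in\mathscr D$ such that $Dg(\sigma_j)f_i$ is $1$ if $i=j$ and $0$ otherwise. Choose $\delta>0$ such that $\sigma_\pm=\sigma^*\pm\delta v^0$ lie in $U$. For small $\tau>0$, define the probability densities

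$$\rho_0=\rho^*,\qquad\rho_i=\rho^*+\tau f_i\quad(1\le i\le e),\qquad\alpha_j=2\sigma_j-\rho^*\quad(j=1,\dots,e,+,-).$$

Then $(\rho_w+\alpha_j)/2=\sigma_j+\frac\tau2\sum_{i\ge1}w_if_i$. Uniformly in $w$,

$$g\Big(\frac{\rho_w+\alpha_j}2\Big)=\begin{cases}c+\tau w_j/2+O(\tau^2),&j=1,\dots,e,\\ c\pm\delta+O(\tau),&j=\pm.\end{cases}$$

Put $c_0=c+0.3\,\tau\beta$ and $c_1=c+0.4\,\tau\beta$. For small $\tau$ we obtain (6), and also (5) at $t=0$.

The segment in (5) lies in a fixed finite-dimensional affine space on which $g$ is smooth. Its endpoints are within $O(\tau)$ of $\sigma_j$ and $\rho^*$. By Lemma 5(i), the derivative of $g$ along it is at least $\delta_0/2-O(\tau)$, which is positive for small $\tau$. Thus (5) holds for all $t$. □

## 6. Piecewise polynomial penalties.

Theorem 2(ii) gives no rate, because its proof does not control the gap $c_1-c_0$ as $e$ grows. We now realize the bit quiz with a gap that matches the accuracy of the summary in §3.

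THEOREM 3. *Let $\ell$ be piecewise polynomial of order $p$, and let $\xi$ be a knot at which $\ell^{(p)}$ jumps. If $I$ has length greater than $2|\xi|$, there are constants $C_1,C_2>0$ such that*

$$C_1\epsilon^{-1/(p+1)}\le e_I(\epsilon)\le C_2\epsilon^{-1/(p+1)}$$

*for all sufficiently small $\epsilon$. The lower bound already holds for communicating MDPs with two actions.*

PROOF. The upper bound is in Theorem 1. For the lower bound, take $I=[-B,B]$ with $B>|\xi|$. Then $\ell$ is not affine on $(-B,B)$, so Lemma 5 applies with $V=\operatorname{span}\{v^0,v^1\}$.

Choose $y_0>0$ so small that $\sigma^y$ exists for $0\le y\le y_0$. Require also that $[\xi-2y_0,\xi+2y_0]$ lies in $(-B,B)$ and contains no other knot. Let $r\ge2$ be an integer larger than the degree of every piece of $\ell$.

Consider the bit quiz of order $e$, with $m=4(e+1)$. Number its outcomes $j=1,\dots,2m$, and put

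$$a=\frac{y_0}{2m(r+1)},\qquad y_j=j(r+1)a,$$

$$\psi(t)=\sum_{i=0}^r(-1)^i\binom ri\,1\big(-ia<t\le(1-i)a\big).$$

The function $\psi$ is an $r$th finite difference, so its integral against any polynomial of degree less than $r$ is zero.

Let $\psi_j(x)=\pm\psi(x-y_j-\xi)$, with a common sign to be chosen below. These functions have integral zero and first moment zero. They are bounded by $2^r$ and are supported on nonoverlapping subintervals of $[\xi,\xi+2y_0]$.

If $i\ne j$, then $\ell(x-y_j)$ is a single polynomial on the support of $\psi_i$. Hence $\Lambda_{\psi_i}(y_j)=0$. For $i=j$, let $\ell_-$ and $\ell_+$ be the polynomial pieces to the left and right of $\xi$. Subtracting $\ell_-$ from $\ell$ gives

$$\Lambda_{\psi_j}(y_j)=\pm\int_0^a(\ell_+-\ell_-)(\xi+t)\,dt.$$

The polynomial $\ell_+-\ell_-$ vanishes to order exactly $p$ at $\xi$. So for large $m$ we can choose the sign such that $\Lambda_{\psi_j}(y_j)=-\Delta$, where

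$$\Delta\ge c'm^{-(p+1)}.$$

Here $c'>0$ is independent of $m$, as are the constants $C$ and $C'$ below.

Let $s_j(b)\in\{0,1\}$ be the score of outcome $j$ on a word that contains only the letter $b$. Define

$$\rho_b=\rho^*+\tau\sum_js_j(b)\psi_j,\qquad\alpha_j=2\sigma^{y_j}-\rho^*.$$

Since $\rho^*$ is bounded away from zero on $[\xi,\xi+2y_0]$, these are probability densities for all sufficiently small $\tau>0$, independently of $m$.

Put $F_w=-\Lambda_{\rho_w-\rho^*}$. Then

$$F_w(y_j)=\tau\Delta\,s_j(w).$$

The function $\ell$ is locally Lipschitz, and $\|\rho_w-\rho^*\|_1\le C\tau$. So on $[0,y_0]$, both $|F_w|$ and the Lipschitz constant of $F_w$ are $O(\tau)$, uniformly in $w$ and $m$.

The mixture in (5) has mean $(1-t)y_j$. By Lemma 5(i), the value of $g$ there is

$$\begin{aligned}&g\big((1-t)\sigma^{y_j}+t\rho^*\big)+\frac{1-t}2F_w\big((1-t)y_j\big)+tF_{w'}\big((1-t)y_j\big)\\&\qquad\ge c+\tfrac12\tau\Delta\,s_j(w)+t\,(\delta_0/2-C'\tau),\end{aligned}$$

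with equality at $t=0$. Fix a small $\tau$ with $C'\tau\le\delta_0/2$. Then (5) and (6) hold with

$$c_1=c+\tau\Delta/4,\qquad c_0=c+\tau\Delta/8.$$

By Proposition 2, $e_I(\epsilon)\ge e$ whenever $e$ is large and $\epsilon\le\tau c'(4(e+1))^{-(p+1)}/8$. Taking the largest such $e$ gives the lower bound. □

## 7. Conclusion.

On a finite communicating MDP, the criteria $\nu$ and $\kappa$ share an $\epsilon$-optimal stationary policy [3]. On countable communicating MDPs they separate. A clock suffices for $\kappa$. For $\nu$, every continuous nonaffine penalty can require unbounded memory in addition to a clock, even if every policy returns to the initial state with probability one.

The results cover both families of variability functions proposed in §3 of [3]. First, let $\ell(t)=\sum_{k=1}^K\lambda_k|t|^k$ with $\lambda_K\ne0$. If only even powers occur, the exponent equals $K$ for small $\epsilon$. Otherwise it has order $\epsilon^{-1/(p+1)}$, where $p$ is the lowest odd power present.

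Second, consider a continuous approximation of the shortfall penalty that is nonconstant and vanishes on a half-line. It is not analytic, so it has infinite rank. On long enough reward intervals its exponent is unbounded as $\epsilon\to0$, and for a linear ramp the exponent has order $\epsilon^{-1/2}$.

The following problems remain open.

1. What is the exponent for a continuous $h$ that does not have the form (1)? Propositions 1 and 2 do not use that form, but our realizations do.
2. How fast does $e_I(\epsilon)$ grow for an analytic penalty of infinite rank, such as $\log\cosh t$?
3. Our examples have infinite mean return times. How much memory is needed if the mean return time to the initial state is finite under every policy?
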